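\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}_\beta}
\newcommand{\err}{\text{\rm SR-ECE}}
\newcommand{\EJ}{\mathrm{ECE}^{J}}
\newcommand{\ES}{\mathrm{ECE}^{S}}
\newcommand{\ER}{\mathrm{ECE}^{R}}
\newcommand{\ERS}{\mathrm{ECE}^{R\to S}}
\newcommand{\ESR}{\mathrm{ECE}^{S\to R}}
\DeclareMathOperator{\sgn}{sgn}

\title{The Exact Worst-Case Benefit of Joint Optimization\\ in Selective Recalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
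The confidence of a pre-trained classifier can be made more reliable by
rescaling it, by withholding it on some inputs, or by doing both. Zollo et al.\
(2024) proposed to optimize a selector and a temperature jointly. They argued
that on a perturbed Gaussian mixture with small parameters this gives zero
calibration error, while separate or sequential optimization leaves some
positive error. We determine how large this advantage can be, over all
distributions with binary labels and at every coverage level $\beta$. Against
the better of selection alone and recalibration alone, it is
$\min\{1-\beta,1/2\}$. Against the better sequential order, it is an explicit
function $L(\beta)$ with three regimes, equal to
$(1-\beta)(3\beta-2)/(\beta(2\beta-1))$ for $\beta\ge(9+\sqrt{17})/16$.
Recalibrating and then selecting never loses more than $L(\beta)$, and no number
of further alternating steps improves this guarantee. For a nonparametric
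extension of the mixture model, we also replace the earlier smallness
assumptions by necessary and sufficient conditions.
\end{abstract}

\section{Introduction}

A probability reported by a classifier is useful for decisions only if it agrees
with the frequency of the event it describes. Temperature scaling \citep{guo} is
the usual way to improve this agreement after training. It has one parameter, so
a small subpopulation can keep it from fitting the rest of the data. A selector
can remove that subpopulation \citep{fisch}, but it cannot change the
probabilities that it lets through.

\citet{zollo} combine the two tools in \emph{selective recalibration}, which
optimizes them together subject to accepting a fraction $\beta$ of the inputs.
Their two theorems concern a truncated Gaussian mixture with sufficiently small
parameters. The theorems state that the joint optimum has zero expected
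calibration error (ECE), while each tool alone (their Theorem~1) and each
sequential order (their Theorem~2, for $\beta>2/3$) has error above an
unspecified $L>0$. This does not say how large the advantage can be, whether
sequential fitting has any guarantee, or whether repeating the two steps would
close the gap.

We answer these questions at the population level. Our contributions are as
follows.
\begin{itemize}
\item We find the largest possible constant in both separations, for every
$\beta\in(0,1)$ (Theorems~\ref{thm:alone} and~\ref{thm:main}). The upper bounds
hold for every distribution, including those on which the joint optimum is not
zero.
\item We show that the sequential lower bound survives any number of exact
alternating steps, and that selecting first is strictly worse in the worst case
than recalibrating first when $\beta>1/2$ (Theorem~\ref{thm:main}).
\item We characterize when each baseline fails in a nonparametric version of the
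mixture model (Theorem~\ref{thm:phase}). In doing so we correct two steps of the
earlier analysis.
\end{itemize}

\section{Related Work}

Post-hoc recalibration methods include Platt scaling \citep{platt} and
temperature scaling \citep{guo}. Several of their limitations are known.
\citet{gupta} rule out distribution-free calibration guarantees for injective
recalibrators, and \citet{chidambaram} show that temperature scaling can fail
when classes overlap. \citet{shen26} notes an obstruction that we also use:
binary temperature scaling cannot push a confidence below $1/2$.

Classification with a reject option goes back to \citet{chow}; see also
\citet{elyaniv}. \citet{rabanser} study the effect of calibration on selective
accuracy. Selective calibration error was introduced by \citet{fisch}, who keep
the predictor fixed. The closest work is \citet{zollo}, from which we take the
joint objective, the four baselines and the mixture model. We know of no later
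strengthening of their theorems, and of no earlier upper bound on the advantage
of joint optimization.

Our hard instances draw on two existing ideas. The first is that inputs with the
same score can have different accuracies, which is known as grouping loss
\citep{perez}. The second comes from robust regression, where high-leverage
outliers can control a fit and cause good points to be trimmed
\citep{rousseeuw}. In that setting, alternating between fitting and trimming is
analyzed by \citet{shen19}, and \citet{price} give an example on which it gets
stuck.

\section{Background}

Let $(x,y)$ be a random example with $y\in\{-1,1\}$. Write $Y=\one\{y=1\}$ and
$\eta(x)=\E[Y\mid x]$. A fixed classifier outputs a logit $v=v(x)\in\bR$. Put
$s(w)=1/(1+e^{-w})$ and $\psi=s-1/2$. The function $\psi$ is odd, increasing and
$1/4$-Lipschitz.

\subsection{Selective Classification}

A selector is a measurable function $g$ with values in $[0,1]$, where $g(x)$ is
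the probability of accepting $x$. Equivalently, it is a $\{0,1\}$-valued rule
whose input includes an independent uniform coordinate. We fix a coverage level
$\beta\in(0,1)$ and write
\[
\eps=1-\beta,\qquad \cG=\{g:\E[g(x)]\ge\beta\}.
\]

\subsection{Selective Calibration}

Temperature scaling with $t=1/T>0$ reports $p_t=s(tv)$. The original classifier
has $t=1$. Since $p_t$ determines $v$, the ECE on accepted examples is
\begin{equation}\label{eq:def}
\err(g,t)=\frac{N_t(g)}{\E[g]},\qquad
N_t(g)=\E\Big|\,\E\big[g(x)(Y-p_t)\mid v\big]\Big|.
\end{equation}
This is the quantity studied in the theory of \citet{zollo}. Top-label ECE is
the special case in which $v\ge0$ and $Y$ indicates a correct prediction.

Temperatures are positive unless we say otherwise. \citet{zollo} also admit
negative ones, which reverse the predicted label. We refer to that convention as
\emph{signed temperatures}.

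\section{Selective Recalibration and Its Alternatives}

The optimal errors of joint optimization, selection alone and recalibration
alone are
\[
\EJ=\inf_{g\in\cG,\;t}\err(g,t),\qquad
\ES=\inf_{g\in\cG}\err(g,1),\qquad
\ER=\inf_{t}\err(1,t).
\]
If $\tilde t$ attains $\ER$ and $\tilde g$ attains $\ES$, the two sequential
procedures have errors
\[
\ERS=\inf_{g\in\cG}\err(g,\tilde t),\qquad \ESR=\inf_t\err(\tilde g,t).
\]
More generally, an \emph{alternating schedule} starts from $(g,t)=(1,1)$ and
takes any number of steps. Each step replaces $g$ by a global minimizer of
$\err(\cdot,t)$ over $\cG$, or replaces $t$ by a global minimizer of
$\err(g,\cdot)$. The four baselines correspond to schedules with one or two
steps.

\section{Theoretical Analysis}

\subsection{Setup}

Our upper bounds need no data model. The next two models are used for some of
the lower bounds and for the comparison with earlier work.

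\begin{definition}[Perturbed mixture, after \citealp{zollo}]\label{def:mix}
Fix $\theta^*\in\bR^d$, $\sigma>0$ and $\alpha\in(0,1)$. Let $A$ be the union of
the balls of radius $r_1$ about $\pm\theta^*$, and $B$ the union of the balls of
radius $r_2$ about $\pm\alpha\theta^*$. The label $y$ is uniform. Given $y$,
with probability $\beta$ the input is drawn from
$\mathcal N(y\theta^*,\sigma^2I)$ conditioned on $A$. Otherwise it is drawn from
$\mathcal N(-y\alpha\theta^*,\sigma^2I)$ conditioned on $B$. The logit is
$v=2\hat\theta^\top x$. With $\mu=\hat\theta^\top\theta^*/\|\hat\theta\|$, we
require $r_2<\alpha\mu$ and $\alpha\mu+r_2<\mu-r_1$.
\end{definition}

The last requirement gives the four balls disjoint ranges of logits, as in the
proofs of \citet{zollo}. They further take $\alpha<1/2$ and impose a relation
between $r_1$ and $r_2$, which we do not.

\begin{definition}[Two-population model]\label{def:two}
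The input space is split into inliers $A$ and outliers $B$, with $\bP(A)=\beta$.
The margin $U=|v|$ has no atoms. It lies in $[a_1,a_2]$ on $A$ and in
$[b_1,b_2]$ on $B$, where $0<b_1<b_2<a_1<a_2$. For some $\kappa,\alpha>0$, we
have $\eta=s(\kappa v)$ on $A$ and $\eta=s(-\alpha\kappa v)$ on $B$.
\end{definition}

The law of the inputs is otherwise arbitrary. A perturbed mixture with
$\hat\theta$ parallel to $\theta^*$ is a two-population model with
$\kappa=\hat\theta^\top\theta^*/(\sigma^2\|\hat\theta\|^2)$.
Proposition~\ref{prop:mis} covers all other $\hat\theta$.

\subsection{Main Theoretical Results}

\subsubsection{Joint Optimization versus a Single Tool}

\begin{theorem}\label{thm:alone}
Let $\beta\in(0,1)$.
\begin{enumerate}
\item[(a)] For every distribution and classifier,
$\ER\le\EJ+\min\{1-\beta,1/2\}$.
\item[(b)] For every $\xi>0$ there is a one-dimensional perturbed mixture with
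\[
\EJ=0,\qquad \ES>1/2-\xi,\qquad \ER>\min\{1-\beta,1/2\}-\xi.
\]
\end{enumerate}
Hence the supremum of $\min\{\ES,\ER\}-\EJ$ is $\min\{1-\beta,1/2\}$.
\end{theorem}

\paragraph{Intuition and interpretation.}
The upper bound is elementary, since the rejected inputs contribute at most
their mass. It is approached when inliers are almost always classified
correctly, outliers almost never are, and both have nearly the same margin
($\alpha$ close to $1$). Every temperature must then give them nearly the same
confidence.

\subsubsection{Joint Optimization versus Sequential and Alternating Optimization}

Let $\beta_c=(9+\sqrt{17})/16\approx0.820$ and define
\begin{equation}\label{eq:L}
L(\beta)=
\begin{cases}
\dfrac12, & 0<\beta\le\dfrac12,\\[3mm]
\dfrac{(\sqrt2-\sqrt\beta)^2}{2\beta}, & \dfrac12\le\beta\le\beta_c,\\[3mm]
\dfrac{(1-\beta)(3\beta-2)}{\beta(2\beta-1)}, & \beta_c\le\beta<1.
\end{cases}
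\end{equation}
The following is our main result.

\begin{theorem}\label{thm:main}
Let $\beta\in(0,1)$.
\begin{enumerate}
\item[(a)] For every distribution and classifier, if $\xi\ge0$ and
$\err(1,t)\le\ER+\xi$, then
\[
\inf_{g\in\cG}\err(g,t)\le\EJ+L(\beta)+\xi/\beta.
\]
In particular, $\ERS\le\EJ+L(\beta)$.
\item[(b)] For every $\xi>0$ there are a distribution and a classifier with
$\EJ=0$ on which every alternating schedule is well defined and has error
greater than $L(\beta)-\xi$ at every step. Thus
\[
\min\{\ES,\ER,\ERS,\ESR\}>L(\beta)-\xi.
\]
If $\beta>2/3$, this also holds with signed temperatures.
\item[(c)] Among distributions for which $\eta$ is a function of $v$, parts (a)
and (b) hold for positive temperatures with
$L_0(\beta)=\min\{\frac{1-\beta}{2\beta},\frac12\}$ in place of $L(\beta)$.
\item[(d)] If $\beta>1/2$, then for every $\xi>0$ there is a perturbed mixture
with $\EJ=0$ and $\ESR>\min\{\frac{1-\beta}{\beta},\frac12\}-\xi$.
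\end{enumerate}
By (a) and (b), the supremum of $\min\{\ERS,\ESR\}-\EJ$ is exactly $L(\beta)$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Worst-case excess ECE over the joint optimum, from
Theorems~\ref{thm:alone} and~\ref{thm:main} (rounded).}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Coverage $\beta$ & 0.75 & 0.80 & 0.85 & 0.90\\
\midrule
Recalibration alone (exact) & 0.250 & 0.200 & 0.150 & 0.100\\
Recalibrate then select, or best schedule (exact) & 0.200 & 0.169 & 0.139 & 0.097\\
The same, when $\eta$ is a function of $v$ (exact) & 0.167 & 0.125 & 0.088 & 0.056\\
Select then recalibrate (lower bound) & 0.333 & 0.250 & 0.176 & 0.111\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Intuition and interpretation.}
Call the inputs kept by the joint solution inliers, and the rest outliers. A
temperature fitted to all the data harms the inliers only as much as it gains
elsewhere. An outlier with a score of its own offers a gain of at most $1/2$ per
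unit mass, because confidences stay in $[1/2,1]$. An outlier that shares its
score with an equal mass of inliers can offer twice as much, because their
errors can cancel. However, such a pair is calibrated, so a selector can keep it
and spend its rejections on the harmed inliers. If a mass $u$ of outliers is
paired, the resulting error is
\begin{equation}\label{eq:Phi}
\Phi(u)=\frac{(\eps+u)(\beta-2u)}{2\beta(\beta-u)}.
\end{equation}
For $\beta>1/2$, $L(\beta)$ is the maximum of $\Phi$. From $\beta_c$ onward, the
worst case pairs every outlier.

For $\beta\ge\beta_c$ we have $L(\beta)=\eps-2\eps^3/(\beta(2\beta-1))$. At high
coverage, unlimited alternation therefore improves on the worst case of
recalibration alone by only $O(\eps^3)$; see Table~\ref{tab}. Part (c) shows
that about half of this gap requires grouping loss, so models such as
Definition~\ref{def:two} cannot attain it. Since $L(\beta)\le\eps$, part (d)
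shows that selecting first has a strictly worse guarantee than recalibrating
first.

Restarting from several temperatures does remove the gap.

\begin{proposition}\label{prop:grid}
For every $n\ge1$ there are $t_1,\dots,t_n>0$, depending only on the law of
$|v|$, such that $\min_j\inf_{g\in\cG}\err(g,t_j)\le\EJ+1/(4\beta n)$.
\end{proposition}

\subsubsection{Exact Conditions in the Mixture Model}

In a two-population model, let $e_t(x)=|\eta(x)-p_t(x)|$. Let $Q(t)$ be the mean
of $e_t$ over its lowest $\beta$ fraction, that is, the average of its quantile
function over $(0,\beta)$. Define
\[
D(t)=\E\big[U\,s'(tU)\,(\one_A-\one_B)\big].
\]

\begin{theorem}\label{thm:phase}
In every two-population model, with positive or signed temperatures, the
following hold.
\begin{enumerate}
\item[(a)] $\EJ=0$ and
$\ER\ge\min\{\E[\psi(\kappa U)\one_A],\,\E[\psi(\alpha\kappa U)\one_B]\}>0$.
Also $\ES=Q(1)$, which is positive if and only if $\kappa\ne1$.
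\item[(b)] If $\beta>1/2$, then $D$ has a unique positive zero $t^*$, and
$\tilde t=\min\{\kappa,t^*\}$ is the unique minimizer of $\err(1,\cdot)$.
Moreover $\ERS=Q(\tilde t)$, which is positive if and only if $D(\kappa)<0$.
\item[(c)] If $\beta>1/2$, then for every choice of $\tilde g$, we have $\ESR>0$
if and only if $\operatorname{ess\,sup}_Ae_1>\operatorname{ess\,inf}_Be_1$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:mis}
In a perturbed mixture, let $\theta_\perp$ be the component of $\theta^*$
orthogonal to $\hat\theta$, and put
$\zeta=\|\theta_\perp\|(\|\theta_\perp\|+\max\{r_1,r_2\})/(2\sigma^2)$.
\begin{enumerate}
\item[(a)] Each of $\EJ,\ES,\ER$ is within $\zeta$ of its value in the
two-population model with the same input law, the same $\alpha$, and
$\kappa=\hat\theta^\top\theta^*/(\sigma^2\|\hat\theta\|^2)$. In particular
$\EJ\le\zeta$.
\item[(b)] If $\theta_\perp\ne0$, then $\EJ>0$, and hence $\ES,\ER>0$. For
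$\beta>1/2$ this also holds with signed temperatures.
\end{enumerate}
\end{proposition}

\paragraph{Intuition and interpretation.}
Beyond the separation of the logit ranges, no parameter has to be small. Each
tool alone fails as soon as the inliers are miscalibrated. These results also
correct two steps in the appendix of \citet{zollo}.

First, their formula for $\bP(y=1\mid v)$ treats the projection of a
ball-truncated Gaussian as a truncated Gaussian. The formula is correct when
$\hat\theta$ is parallel to $\theta^*$. Otherwise Proposition~\ref{prop:mis}
shows that the joint error is not exactly zero, and bounds it.

Second, they conclude that $\tilde t\ne\kappa$ from a negative derivative of the
recalibration error at $\kappa$. That is a left derivative at a kink, and it
equals $-D(\kappa)$. By Theorem~\ref{thm:phase}(b), a negative value means that
recalibrating first \emph{succeeds}. Their qualitative conclusion does hold in
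another regime: for every $\alpha\in(0,1)$ and $\beta>1/2$,
Appendix~\ref{app:alone} gives mixtures on which both orders fail.

\section{Conclusion}

For binary temperature scaling, the worst-case advantage of joint over
sequential optimization is exactly $L(\beta)$. One recalibration followed by one
selection achieves this guarantee. Further alternation does not improve it,
while restarts do.

With signed temperatures and $\beta>2/3$, our results place the constant in
$[L(\beta),1-\beta]$, an interval of length $O((1-\beta)^3)$, but do not
determine it. The exact worst case of selecting first, the multi-class constant
and finite-sample versions remain open.

\subsubsection*{Broader Impact Statement}

These are worst-case population results for unrestricted selectors, and they do
not predict the gain on a given dataset. They also place no constraint on whose
inputs are rejected, which should be checked separately in applications.

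\appendix
\section*{Appendix}
\section{Theory: Details and Proofs}

\subsection{Background: Properties of the Error}

Let $f,f'$ be functions of $x$ with values in $[0,1]$, let $\lambda$ be a
function of $v$ with values in $[0,1]$, and let $t,t'>0$. From \eqref{eq:def},
\begin{gather}
N_t(f+f')\le N_t(f)+N_t(f'),\qquad N_t(\lambda f)\le N_t(f)\le\E[f],
\label{eq:basic}\\
|N_t(f)-N_{t'}(f)|\le\E\big[f\,|p_t-p_{t'}|\big]\le\tfrac12\E[f].
\label{eq:half}
\end{gather}
The last inequality holds because $p_t$ and $p_{t'}$ lie on the same side of
$1/2$. Multiplying a selector by a constant in $(0,1]$ does not change its
error. So the infimum defining $\EJ$ may be restricted to selectors with
$\E[g]=\beta$.

\begin{lemma}\label{lem:max}
Let $\beta>1/2$ and $w^*=\max\{\sqrt{\beta/2},\,2\beta-1\}$. The maximum of
$\Phi$ over $[0,\eps]$ is $L(\beta)$, and it is attained at $u^*=\beta-w^*$.
Moreover $1/2<w^*<\beta$, so $0<u^*<\beta/2$.
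\end{lemma}

\begin{proof}
Put $w=\beta-u\in[2\beta-1,\beta]$. Then
\[
2\beta\,\Phi(u)=\frac{(1-w)(2w-\beta)}{w}=2+\beta-2w-\frac\beta w.
\]
This is concave on $w>0$ and largest at $\sqrt{\beta/2}\in(1/2,\beta)$, where it
equals $(\sqrt2-\sqrt\beta)^2$. That point is feasible exactly when
$8\beta^2-9\beta+2\le0$, which here means $\beta\le\beta_c$. Otherwise the
maximum is at $w=2\beta-1$, which gives the last line of \eqref{eq:L}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alone}}\label{app:alone}

\paragraph{Part (a).}
If $\E[g]=\beta$, then \eqref{eq:basic} gives
$N_t(1)\le N_t(g)+\eps\le\err(g,t)+\eps$. So $\ER\le\EJ+\eps$. This step is also
valid for signed temperatures, and $\ERS\le\ER$ under either convention. Letting
$t\downarrow0$ gives $\ER\le\E|\E[Y\mid v]-1/2|\le1/2$.

\paragraph{Part (b).}
In any perturbed mixture, the normalizing constants do not depend on $y$,
because $A$ and $B$ are symmetric. Bayes' rule gives
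\begin{equation}\label{eq:bayes}
\eta(x)=s(2\theta^{*\top}x/\sigma^2)\ \text{ on }A,\qquad
\eta(x)=s(-2\alpha\theta^{*\top}x/\sigma^2)\ \text{ on }B.
\end{equation}
Fix $\alpha\in(0,1)$ and $Z>0$. Take $d=1$, $\hat\theta=\theta^*=\theta$,
$\sigma^2=2\theta^2/Z$ and $r_1=r_2=\theta^2$. For small $\theta>0$ this
satisfies Definitions~\ref{def:mix} and~\ref{def:two}, with
$\kappa=Z/(2\theta^2)$. Since $\eta$ is a function of $v$,
\begin{equation}\label{eq:point}
\err(g,t)=\E[g\,e_t]/\E[g].
\end{equation}
In particular $\err(\one_A,\kappa)=0$.

The ratio $U/(2\theta^2)$ is within $\theta$ of $1$ on $A$, and within $\theta$
of $\alpha$ on $B$. Since $|ws'(w)|\le1$, we have
$|s(\lambda w)-s(w)|\le|\log\lambda|$ for all $\lambda>0$ and $w\in\bR$. Let
$\alpha\uparrow1$, $Z\to\infty$ and $\theta\to0$, and put $q=s(2\theta^2t)$.
Then, uniformly in $x$ and $t>0$,
\begin{equation}\label{eq:q}
e_t=1-q+o(1)\ \text{ on }A,\qquad e_t=q+o(1)\ \text{ on }B.
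\end{equation}
Therefore
\[
\ER\ge\min_{1/2\le q\le1}\{\beta(1-q)+\eps q\}-o(1)=\min\{\eps,1/2\}-o(1).
\]
At $t=1$ we have $q\to1/2$, so $\ES\to1/2$. \qed

\paragraph{Mixtures on which both orders fail.}
In the same family, keep $\alpha$ and $Z$ fixed and let $\theta\to0$. Then,
uniformly in $x$,
\begin{equation}\label{eq:order}
e_1\to\psi(Z)\ \text{ on }A,\qquad e_1\to\psi(\alpha^2Z)<\psi(Z)\ \text{ on }B.
\end{equation}
Also $D(\kappa)/(2\theta^2)\to\beta s'(Z)-\eps\alpha s'(\alpha Z)$, which is
negative for large $Z$. For $\beta>1/2$, large $Z$ and small $\theta$,
Theorem~\ref{thm:phase} thus gives $\ERS>0$ and $\ESR>0$.

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{The Upper Bounds in (a) and (c)}

Fix $g_0$ with $\E[g_0]=\beta$ and fix $t_0>0$. Write $N_0=N_{t_0}(g_0)$, so
that $\err(g_0,t_0)=N_0/\beta$. By hypothesis, $N_t(1)\le N_{t_0}(1)+\xi$. It
suffices to find $g\in\cG$ with
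\begin{equation}\label{eq:goal}
N_t(g)\le N_0+\xi+\beta L(\beta).
\end{equation}
If $\beta\le1/2$, then $g=g_0$ works by \eqref{eq:half}, and $L_0=L$. Assume
from now on that $\beta>1/2$.

\paragraph{Step 1: separate the mass on which errors cancel.}
Let
\[
\rho_1=\E[g_0(Y-p_t)\mid v],\qquad \rho_2=\E[(1-g_0)(Y-p_t)\mid v].
\]
For $i=1,2$, put $\lambda_i=\min\{|\rho_1|,|\rho_2|\}/|\rho_i|$ where
$\rho_1\rho_2<0$, and $\lambda_i=0$ elsewhere. Decompose $1=f_M+f_I+f_O$, with
\[
f_M=\lambda_1g_0+\lambda_2(1-g_0),\qquad f_I=(1-\lambda_1)g_0,\qquad
f_O=(1-\lambda_2)(1-g_0).
\]
We have $\lambda_1\rho_1+\lambda_2\rho_2=0$, and the terms $(1-\lambda_1)\rho_1$
and $(1-\lambda_2)\rho_2$ never have opposite signs. Hence
\begin{equation}\label{eq:split}
N_t(f_M)=0,\qquad N_t(1)=N_t(f_I)+N_t(f_O).
\end{equation}
Let $m=\E[f_M]$, $k=\E[f_I]$, $z=\E[f_O]$ and $u=\E[\lambda_2(1-g_0)]$. Then
$m+k+z=1$, $u+z=\eps$ and $k\le\beta$.

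\paragraph{Step 2: use the near-optimality of $t$.}
We bound $N_{t_0}(f_I+f_M)$ in two ways. Since $f_I+f_M=g_0+\lambda_2(1-g_0)$,
it is at most $N_0+u$ by \eqref{eq:basic}. It is also at most
$N_{t_0}(f_I)+N_{t_0}(f_M)\le N_0+m/2$, by \eqref{eq:basic}, \eqref{eq:half} and
\eqref{eq:split}. In addition, $N_{t_0}(f_O)\le N_t(f_O)+z/2$. So
\[
N_t(f_I)+N_t(f_O)\le N_{t_0}(1)+\xi
\le N_0+\min\{u,m/2\}+N_t(f_O)+z/2+\xi.
\]
Now $u+z/2=(\eps+u)/2$ and $(m+z)/2=(\eps+\beta-k)/2$. With
$u'=\min\{u,\beta-k\}\in[0,\eps]$, we obtain
\begin{equation}\label{eq:inl}
N_t(f_I)\le N_0+\xi+\frac{\eps+u'}{2}.
\end{equation}

\paragraph{Step 3: construct the selector.}
If $k\le u$, take $g=f_M$. It rejects mass $z+k\le\eps$ and has $N_t(g)=0$. If
$k>u$, take
\[
g=f_M+(1-u/k)f_I.
\]
This rejects mass $z+u=\eps$. Since $u\ge u'$ and $k\le\beta-u'$,
\[
0<1-\frac uk\le\frac{\beta-2u'}{\beta-u'}\le1.
\]
Combining this with \eqref{eq:split} and \eqref{eq:inl} gives
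\[
N_t(g)\le(1-u/k)\,N_t(f_I)\le N_0+\xi+\beta\,\Phi(u').
\]
Lemma~\ref{lem:max} now yields \eqref{eq:goal}, which proves (a).

If $\eta$ is a function of $v$, then $\rho_1$ and $\rho_2$ are nonnegative
multiples of $\eta-p_t$. So $u=u'=0$, and the bound holds with
$\Phi(0)=L_0(\beta)$. This is the upper bound in (c). \qed

\subsubsection{The Lower Bounds in (b) and (c)}

By the accuracy at $x$ we mean $\bP(y=\sgn v\mid x)$, and likewise for the
accuracy given $v$. The signs of the logits below are arbitrary. They may be
taken symmetric, which makes the classes balanced.

\begin{lemma}\label{lem:trap}
Let $m,k>0$ and $z\ge0$ satisfy $m+k+z=1$ and $m<\beta$. Let $0<c'<c<1/2$
satisfy $kc<(m+z)/2$. Suppose that the input space consists of three regions:
\begin{center}\normalfont
\begin{tabular}{cccl}
\toprule
Region & Mass & $|v|$ & Accuracy\\
\midrule
$M$ & $m$ & $\delta$ & $s(\delta)$, given $v$\\
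$O$ & $z$ & $\delta^2$ & $1/2-c'$, at every $x$\\
$I$ & $k$ & $\delta^3$ & $1/2+c$, at every $x$\\
\bottomrule
\end{tabular}
\end{center}
For all sufficiently small $\delta>0$, every alternating schedule is well
defined, keeps $t=1$, and has error at least $c'(1-m/\beta)$ at every step. If
$zc'<m/2$, the same holds with signed temperatures.
\end{lemma}

\begin{proof}
\emph{Selection steps.} Put $e_O=c'+\psi(\delta^2)$ and $e_I=c-\psi(\delta^3)$.
For small $\delta$ we have $c'<e_O<e_I$. If $g\in\cG$ accepts masses $m',z',k'$
of $M,O,I$, then
\[
\err(g,1)=\frac{N_1(g\one_M)+e_Oz'+e_Ik'}{m'+z'+k'}\ge c'(1-m/\beta)>0.
\]
Setting $g=1$ on $M$ makes $N_1(g\one_M)$ vanish. If $m'<m$, it also increases
the denominator, and so strictly lowers the error. Among selectors equal to $1$
on $M$, the error is a continuous function of $(z',k')$ on a compact set, so
minimizers exist. Every minimizer has $z'=z$ or $k'=0$, since otherwise moving
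accepted mass from $I$ to $O$ would lower the error. Thus every minimizer, and
also the initial selector $g=1$, satisfies
\begin{equation}\label{eq:inv}
g=1\text{ on }M,\qquad
\frac{m+z'}2-k'c\ge\gamma:=\min\Big\{\frac m2,\ \frac{m+z}2-kc\Big\}>0.
\end{equation}

\emph{Recalibration steps.} It remains to show that $t=1$ is the unique
minimizer of $N_t(g)$ for every $g$ satisfying \eqref{eq:inv}. The lemma then
follows by induction on the number of steps. Write
$N_t(g)-N_1(g)=\Delta_M+\Delta_O+\Delta_I$, where
\begin{align*}
\Delta_M&=m\,|\psi(t\delta)-\psi(\delta)|,\\
\Delta_O&=z'\big(|c'+\psi(t\delta^2)|-e_O\big),\\
\Delta_I&=k'\big(|c-\psi(t\delta^3)|-e_I\big).
\end{align*}
Note that $|\Delta_O|\le|t-1|\delta^2/4$ and $|\Delta_I|\le|t-1|\delta^3/4$. In
each of the following ranges the sum is positive for small $\delta$, uniformly
in $g$ and $t$.
\begin{itemize}
\item If $|t|\le\delta^{-1}$ and $t\ne1$, then
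$\Delta_M\ge m\,s'(1)\,\delta\,|t-1|$, which dominates the other two terms.
\item If $\delta^{-1}\le t\le\delta^{-5/2}$, then
$\Delta_M\ge m(\psi(1)-\psi(\delta))$, $\Delta_O\ge0$ and
$\Delta_I\ge-\delta^{1/2}/4$.
\item If $t\ge\delta^{-5/2}$, then
$\Delta_M+\Delta_O\ge(m+z')(\psi(\delta^{-1/2})-\psi(\delta))$ and
$\Delta_I\ge-k'c$. The sum is at least $\gamma-o(1)$.
\end{itemize}
Signed temperatures add two ranges.
\begin{itemize}
\item If $-\delta^{-3/2}\le t\le-\delta^{-1}$, then $\Delta_M\ge m\psi(1)$, and
the other terms are $O(\delta^{1/2})$.
\item If $t\le-\delta^{-3/2}$, then $\Delta_M\ge m\psi(\delta^{-1/2})$,
$\Delta_O\ge-ze_O$ and $\Delta_I\ge0$. The sum is at least
$m/2-zc'-o(1)$.\qedhere
\end{itemize}
\end{proof}

We now choose the parameters so that $\EJ=0$. Put $t_0=\psi^{-1}(c)/\delta^3$.
This value calibrates $I$ exactly, and $t_0>1$ for small $\delta$.

\paragraph{Part (c), and part (b) for $\beta\le1/2$.}
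Take $k=\max\{\beta,1/2\}$, a small $m>0$, and $z=1-k-m$. Let the accuracy be
$s(\delta)$ at every point of $M$, so that $\eta$ is a function of $v$. The pair
$(\one_I,t_0)$ is feasible and has zero error. Lemma~\ref{lem:trap} applies
whenever $0<c'<c<(1-k)/(2k)=L_0(\beta)$. Its bound $c'(1-m/\beta)$ tends to
$L_0(\beta)$ as $c'\uparrow L_0(\beta)$ and $m\downarrow0$. For $\beta\le1/2$,
this limit equals $L(\beta)$.

\paragraph{Part (b) for $\beta>1/2$.}
With $u^*$ and $w^*$ from Lemma~\ref{lem:max}, take
\[
m=2u^*,\qquad z=\eps-u^*,\qquad k=w^*,\qquad
0<c'<c<c^*:=\frac{1-w^*}{2w^*}<\frac12.
\]
These values satisfy the hypotheses of Lemma~\ref{lem:trap}. Split each level
set of $v$ in $M$ into two parts. The first holds a fraction
$\pi=s(\delta)/s(t_0\delta)\in(1/2,1)$ of its mass and has accuracy
$s(t_0\delta)$. The second has accuracy $0$. The accuracy given $v$ is then
$s(\delta)$, as required.

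Let $g_0$ accept $I$ and the first parts of $M$. Its coverage is
$k+\pi m>w^*+u^*=\beta$, and $\err(g_0,t_0)=0$. Meanwhile every schedule has
error at least $c'(1-2u^*/\beta)$. As $c'\uparrow c^*$, this tends to
\[
\frac{\eps+u^*}{2(\beta-u^*)}\cdot\frac{\beta-2u^*}{\beta}=\Phi(u^*)=L(\beta).
\]

For signed temperatures it suffices to check that $zc^*<u^*$. If
$\beta\ge\beta_c$, then $z=0$. Otherwise write $w=w^*$, so that $\beta=2w^2$,
$u^*=2w^2-w$ and $z=1+w-4w^2$. Then
\[
2w(u^*-zc^*)=2w(2w^2-w)-(1-w)(1+w-4w^2)=3w^2-1=\tfrac32\beta-1,
\]
which is positive for $\beta>2/3$. \qed

\subsubsection{Selecting First: Part (d)}

Use the mixtures of Appendix~\ref{app:alone}. Given $\alpha$ and $Z$, use
\eqref{eq:order} to choose $\theta$ so small that $\sup_Be_1<\inf_Ae_1$. By
\eqref{eq:point} and $\beta>\eps$, every optimal selector at $t=1$ accepts all
of $B$ and exactly mass $\beta-\eps$ of $A$. Let $\alpha\uparrow1$, $Z\to\infty$
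and $\theta\to0$. Then \eqref{eq:q} gives
\[
\ESR\ge\min_{1/2\le q\le1}\frac{(\beta-\eps)(1-q)+\eps q}{\beta}-o(1)
=\min\Big\{\frac\eps\beta,\frac12\Big\}-o(1).
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Proposition~\ref{prop:grid}}

The function $C(t)=\E[\psi(t|v|)]$ is continuous and nondecreasing on
$(0,\infty)$. It has limit $0$ at $0$ and a limit $C_\infty\le1/2$ at infinity.
Since $\psi(t|v|)$ is nondecreasing in $t$ for every $v$, we have
$\E|p_t-p_{t'}|=|C(t)-C(t')|$. Choose $t_j$ with $C(t_j)=(2j-1)C_\infty/(2n)$.
For every $t>0$, some $j$ has $|C(t)-C(t_j)|\le1/(4n)$. By \eqref{eq:half},
$\err(g,t_j)\le\err(g,t)+1/(4\beta n)$ for all $g\in\cG$. \qed

\subsection{Proof of Theorem~\ref{thm:phase}}

Here $\eta$ is a function of $v$, so \eqref{eq:point} holds, with
\[
e_t=|\psi(\kappa U)-\psi(tU)|\ \text{ on }A,\qquad
e_t=|\psi(\alpha\kappa U)+\psi(tU)|\ \text{ on }B.
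\]
For fixed $t$, the minimum of \eqref{eq:point} over $\cG$ is $Q(t)$. It is
attained by accepting the mass $\beta$ on which $e_t$ is smallest. We also have
\begin{equation}\label{eq:sides}
e_t\ge\psi(\kappa U)\ \text{ on }A\text{ if }t\le0,\qquad
e_t\ge\psi(\alpha\kappa U)\ \text{ on }B\text{ if }t\ge0.
\end{equation}

\paragraph{Part (a).}
The pair $(\one_A,\kappa)$ has zero error, so $\EJ=Q(\kappa)=0$. If $t>0$ and
$t\ne\kappa$, then $e_t$ is a continuous positive function of $U$ on
$[b_1,b_2]\cup[a_1,a_2]$, so $Q(t)>0$. The bound on $\ER$ follows from
\eqref{eq:sides}.

\paragraph{Part (b).}
The function $t\mapsto\E[e_t]$ is strictly decreasing for $t\le-\alpha\kappa$
and strictly increasing for $t\ge\kappa$. Between these points it equals
$\E[e_0]-H(t)$, where $H(t)=\E[\psi(tU)(\one_A-\one_B)]$. The function $H$ is
odd, and $H(t)\ge\beta\psi(ta_1)-\eps\psi(tb_2)>0$ for $t>0$. So the minimizers
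of $\E[e_t]$ are the maximizers of $H$ on $(0,\kappa]$.

We have $H'=D$. Since $s''(w)/s'(w)=-\tanh(w/2)$,
\[
\frac{d}{dt}\log\frac{s'(tU)}{s'(ta_1)}=a_1\tanh(ta_1/2)-U\tanh(tU/2).
\]
For $t>0$ this is nonpositive on $A$ and positive on $B$. Hence $D(t)/s'(ta_1)$
is strictly decreasing on $[0,\infty)$. It is positive at $0$, because
$\beta a_1>\eps b_2$. It is at most $\beta a_2-\eps b_1s'(tb_2)/s'(ta_1)$, which
tends to $-\infty$. So $D$ has a unique positive zero $t^*$, where it changes
sign from positive to negative.

It follows that $\tilde t=\min\{\kappa,t^*\}$. By the proof of (a),
$Q(\tilde t)>0$ exactly when $t^*<\kappa$, that is, when $D(\kappa)<0$.

\paragraph{Part (c).}
Let $\ell=\operatorname{ess\,inf}_Be_1$ and $\bar e=\E[e_1\mid A]$. Suppose
first that $e_1\le\ell$ almost surely on $A$. On $B$, $e_1$ is strictly
increasing in the atomless variable $U$, so $e_1>\ell$ almost surely there. Any
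$g\in\cG$ that is not almost surely $\one_A$ has $\E[g\one_B]>0$ and
$\E[g\one_B]\ge\E[(1-g)\one_A]$. Therefore
\begin{align*}
\E[g(e_1-\bar e)]
&=\E[g(e_1-\bar e)\one_B]-\E[(1-g)(e_1-\bar e)\one_A]\\
&>(\ell-\bar e)\big(\E[g\one_B]-\E[(1-g)\one_A]\big)\ge0.
\end{align*}
Thus $\tilde g=\one_A$ and $\ESR=0$.

Suppose instead that $\operatorname{ess\,sup}_Ae_1>\ell$. Exchanging small equal
masses between $A$ and $B$ improves on $\one_A$, so every $\tilde g$ accepts
positive mass of $B$. Since $\beta>1/2$, it also accepts positive mass of $A$.
By \eqref{eq:sides}, $\err(\tilde g,t)$ is bounded away from zero uniformly in
$t$. \qed

\subsection{Proof of Proposition~\ref{prop:mis}}

\paragraph{Part (a).}
We have $2\theta^{*\top}x/\sigma^2=\kappa v+2\theta_\perp^\top x/\sigma^2$. On
$A\cup B$,
\[
|\theta_\perp^\top x|\le\|\theta_\perp\|^2+\|\theta_\perp\|\max\{r_1,r_2\}.
\]
By \eqref{eq:bayes} and the Lipschitz bound on $s$, the functions $\eta$ of the
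two models differ by at most $\zeta$. So their values of $\err(g,t)$ differ by
at most $\zeta$ for all $g$ and $t$. Taking infima proves the claim.

\paragraph{Part (b).}
Suppose that $\err(g_n,t_n)\to0$ with $g_n\in\cG$. Along a subsequence, $g_n$
converges weakly in $L^2$ to some $g\in\cG$, and $t_n\to t\in[-\infty,\infty]$.
Since $|v|$ is bounded away from $0$ and $\infty$, $p_{t_n}$ converges uniformly
to $p_t$, where $p_{\pm\infty}$ denotes the limit. Hence
$\E[g\,\varphi(v)(\eta-p_t)]=0$ for every bounded $\varphi$.

The sets $A$ and $B$ are determined by $v$. By \eqref{eq:bayes},
$\sgn(v)(\eta-1/2)$ is positive on $A$ and negative on $B$. If $t<0$, which
requires signed temperatures, the choice $\varphi=\sgn(v)\one_A$ forces $g=0$ on
$A$. This is impossible when $\beta>1/2$. If $t\ge0$, the choice
$\varphi=\sgn(v)\one_B$ forces $g=0$ on $B$. Then $g=\one_A$, and
$\bP(y=1\mid v)=p_t$ almost surely on $A$.

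Consider the ball about $\theta^*$, and put
$a=\hat\theta^\top x/\|\hat\theta\|\in(\mu-r_1,\mu+r_1)$. Its cross-section at
$a$ is a ball in $\hat\theta^\perp$ with center $\theta_\perp$ and radius
$h(a)=\sqrt{r_1^2-(a-\mu)^2}$. Let $W\sim\mathcal N(0,\sigma^2I)$ on
$\hat\theta^\perp$. Integrating the two class densities over the cross-section
gives
\[
\log\frac{\bP(y=1\mid v)}{\bP(y=-1\mid v)}=\kappa v+\Lambda(a),\qquad
\Lambda(a)=\log\frac{\bP(\|W\|\le h(a))}{\bP(\|W-2\theta_\perp\|\le h(a))}.
\]
This is finite, so $t$ is finite. By continuity,
$\Lambda(a)=2(t-\kappa)\|\hat\theta\|\,a$ on the whole interval. At both
endpoints $h(a)\to0$, so $\Lambda(a)\to2\|\theta_\perp\|^2/\sigma^2>0$. A
multiple of $a$ cannot take the same nonzero value at two different points. This
contradiction shows that $\EJ>0$. \qed

\end{document}
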